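# Online Fair Division: Ex-Post Constant MMS for Subadditive Agents with Independent Known Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the allocation of indivisible items to $n$ agents who arrive one at a time and must each be given an irrevocable bundle. Kulkarni, Mehta and Shahkar asked what knowledge of the future makes a constant fraction of the maximin share (MMS) attainable for everyone. They obtained such a guarantee for additive agents drawn i.i.d. from a limited number of types, none of which is rare.

We show that independent known priors suffice for all complement-free valuations. Suppose that agent $t$ draws a monotone subadditive valuation independently from a known distribution $D_t$. For every $\delta>0$, there is an online algorithm that, with probability $1-O(n^{-1+\delta})$, gives *every* agent a fraction $\alpha(\delta)>0$ of her MMS. The number of items, the number of types and their probabilities are unrestricted.

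Point-mass priors recover, with a worse constant, the recent theorem that constant-MMS allocations exist for subadditive agents. Against an oblivious adversary, a constant ratio is known to be impossible even for XOS agents. We also show that an inverse-polynomial failure probability is unavoidable in our model. Our result is information-theoretic: the constant is very small, and we do not claim polynomial running time.

## 1 Introduction

A relief center or a computing cluster must often commit resources to one client before meeting the next. A promise of fairness in expectation is of little use to a client who finds the shelves empty. One therefore wants an *ex-post* guarantee, which holds for all clients in the same realized allocation.

Kulkarni, Mehta and Shahkar [KMS25] introduced this problem for indivisible items. Their benchmark is the maximin share [Bud11], the value an agent can secure by dividing the items into $n$ bundles and keeping the worst one. They asked which information models permit a constant approximation. For additive agents drawn i.i.d. from $k$ known types, they achieved nearly $1/2$ with high probability. This requires a lower bound on the probability of each type, which forces $k=o(n^{1/4})$. They closed by asking whether high-probability ex-post guarantees survive when a type specifies only a distribution over valuations.

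Chawla, Huang, Kulkarni, Mehta and Shahkar [CHK+26] then considered an oblivious adversary. They obtained $1/24$-MMS with probability $0.4$ for submodular agents, and $\Omega(1/\log n)$-MMS for XOS agents, whose valuations are maxima of additive functions. They also proved that no algorithm achieves $\omega(1/\log\log n)$-MMS for XOS agents with constant probability. The next example indicates what changes beyond submodularity.

**Example 1.1.** Divide the items into $n$ blocks, and each block into $n$ large cells. A *coarse* agent values a set by the largest fraction of one block that it contains. A *fine* agent cares about one uniformly random block, and values a set by the largest fraction of one cell of that block that it contains. Both have MMS $1$. If $n/2$ coarse agents each take a block, then a later fine agent finds *all* of her MMS bundles gone with probability $1/2$.

Here it suffices to keep half of every cell for the fine agents. But there may be still finer agents. If each level needs its own portion of the items, the ratio deteriorates with the number of levels. $\square$

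Subadditive valuations are harder still. Even offline, the existence of constant-MMS allocations was established only in December 2026 [NPS26, Con26]. This leads to the following question.

> **Q.** Do independent known priors permit a constant ex-post MMS guarantee for all distributions over subadditive valuations?

**Our Contributions.** We answer this question affirmatively (Theorem 3.1). The priors may differ between agents and have arbitrary supports, and the success probability tends to one as $n$ grows.

- **Distributions within types.** A random type followed by a random valuation of that type is just another prior. The closing question of [KMS25] therefore has a positive answer, provided that agents are independent and reveal their realized valuations.
- **Independence versus correlation.** By Yao's principle, the XOS impossibility of [CHK+26] also holds for some known correlated prior. Independence thus separates a constant ratio from a vanishing one.
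- **The offline theorem.** Point-mass priors give another proof that constant-MMS allocations exist for subadditive agents (Corollary 3.2). Our argument does not use that theorem.

To our knowledge, no constant ratio was known in this model even for i.i.d. XOS agents. In their more restricted setting, [KMS25] obtain a much better ratio and failure probability, and they can also learn the distribution.

Section 2 gives the definitions and Section 3 outlines the argument. Sections 4 and 5 contain the proofs.

**Other Related Work.**

*Adversarial arrivals.* For $k$ known additive types, Zhou [Zho26] showed that the optimal deterministic ratio is asymptotic to $1/\sqrt k$, closing the gap left in [KMS25].

*Offline subadditive MMS.* The guarantee rose from $\Omega(1/\log\log n)$ [SS25, Fei26] to $\Omega(1/\log^* n)$ [LS26], and then to $1/9$ [NPS26] and $1/8$ [Con26]. The proof in [NPS26] separates agents with many fractionally disjoint valuable sets from the remaining agents. It serves the latter by local search, which takes items back. We use a different dichotomy, both sides of which can be served irrevocably.

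*Prophet inequalities.* Correa and Cristi [CC23] proved a constant-factor prophet inequality for expected welfare with independent subadditive agents. Our theorem is a counterpart in which every agent must be satisfied. Section 4.1 uses their device of comparing random scores with sampled thresholds. Copying opponents' bids goes back to [FFGL13], and our tree of scores is a form of Feige's guiding graph [Fei09]. Using several copies to raise the success probability comes from [SS25, MNP+26].

## 2 Notation and Preliminaries

### 2.1 Problem Setting: Independent Arrivals

Write $[n]=\{1,\dots,n\}$. A *valuation* on a finite set $M$ of items is a monotone function $v:2^M\to\mathbb R_{\ge0}$ with $v(\emptyset)=0$ and $v(A\cup B)\le v(A)+v(B)$.

**Definition 2.1.** An instance $([n],M,(D_t)_{t\in[n]})$ is known to the algorithm in advance. At time $t$, agent $t$ reveals a valuation $v_t$ drawn independently from $D_t$. She then irrevocably receives a set $A_t$ of unallocated items.

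Leftover items can be given to the last agent.

### 2.2 Fairness Notion: Maximin Share

**Definition 2.2.** $\mathsf{MMS}(v)$ is the maximum of $\min_j v(P_j)$ over all partitions $(P_1,\dots,P_n)$ of $M$. An allocation is *$\alpha$-MMS* if $v_t(A_t)\ge\alpha\,\mathsf{MMS}(v_t)$ for every $t$.

**Normalization.** We may assume that $|M|\ge n$, since otherwise all shares are zero. Replace any valuation with share zero by the function that equals $1$ on nonempty sets, and scale the others to have share $1$.

Next replace $v$ by $\lceil h\min(v,1)\rceil/h$, for an integer $h$. This is again a valuation with share $1$, and it exceeds $v$ by less than $1/h$. For $h\ge2/\alpha$, a guarantee of $\alpha$ for the rounded valuations gives $\alpha/2$ for the original ones. We therefore assume that all shares equal $1$ and that all priors have finite support.

### 2.3 Requests and Streams

**Definition 2.3.** A *request* is a pair $a=(v,\mathcal S)$, where $\mathcal S$ is a nonempty family of pairwise disjoint sets, called *bags*. For $\tau>0$, it is a *$(J,\tau)$-request* if $|\mathcal S|\ge J$ and $v(S)\ge\tau$ for all $S\in\mathcal S$.

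A *stream* is a finite sequence of independent random variables $a_t$ with known, finitely supported laws. Each $a_t$ is a request $(v_t,\mathcal S_t)$ or the symbol $\bot$, meaning no request.

The *mass* $N$ of a stream is its expected number of requests. Define
$$\lambda(S)=\sum_t\mathbb E\left[\frac{\mathbf 1\{S\in\mathcal S_t\}}{|\mathcal S_t|}\right],\qquad \rho=\max_{g\in M}\sum_{S\ni g}\lambda(S),$$
where $\bot$ contributes zero. The *bags of the stream* are the sets with $\lambda(S)>0$. We call $\rho$ the *load*. It is the largest expected demand for an item when every request picks one of its bags uniformly. A stream of $(J,\tau)$-requests has $\rho\le N/J$.

### 2.4 Concentration Bounds

If $X$ is a sum of independent or negatively associated indicators with mean $\mu$, the Chernoff bounds give
$$\Pr[X\le\mu/2]\le e^{-\mu/8},\qquad \Pr[X\ge2\mu+y]\le2^{-y}\quad(y\ge0).\tag{1}$$
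When balls are thrown independently into bins, not necessarily with identical laws, the indicators of the nonempty bins are negatively associated [DR98]. This remains true after multiplying each of them by its own independent indicator.

**Lemma 2.4.** Let $h$ be a positive integer, and let $R$ contain each item independently with probability $1/h$. If $v(S)\ge\tau$, then $\Pr[v(S\cap R)\ge\tau/h]\ge1/h$. Among $J$ disjoint such sets, at least $J/(2h)$ satisfy $v(S\cap R)\ge\tau/h$, except with probability $e^{-J/(8h)}$.

*Proof.* View $R$ as one class of a uniformly random $h$-coloring. By subadditivity, some class meets $S$ in a set worth at least $\tau/h$, and the classes are symmetric. Disjoint sets give independent events, so (1) applies. $\square$

We also need a standard form of concentration in Hamming distance.

**Lemma 2.5.** Let $\xi$ have independent coordinates with $\sum_i\Pr[\xi_i\ne\bot]\le V$. If $\Pr[\xi\in\mathcal G]\ge1/2$ and $0<y\le4V$, then $\Pr[\operatorname{dist}(\xi,\mathcal G)\ge y]\le2e^{-y^2/(8V)}$.

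*Proof.* Let $f=\operatorname{dist}(\xi,\mathcal G)$ and expose the coordinates in order. The $i$th increment of the Doob martingale of $f$ has absolute value at most $1$. Given the past, it is the centered version of a variable in $[-1,1]$ that vanishes when $\xi_i=\bot$. Its conditional variance is therefore at most $\Pr[\xi_i\ne\bot]$.

Since $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\mathbb E e^{z(f-\mathbb Ef)}\le e^{z^2V}$ for $|z|\le1$. Applying Markov's inequality to both tails gives $\Pr[f=0]\Pr[f\ge y]\le e^{2z^2V-zy}$ for $z\in[0,1]$. Take $z=y/(4V)$. $\square$

## 3 Technical Overview

**Theorem 3.1.** For every $\delta>0$ there are constants $\alpha>0$ and $C_\delta$ with the following property. For every instance with $n$ agents and independent known priors over subadditive valuations, some online algorithm produces an $\alpha$-MMS allocation with probability at least $1-C_\delta n^{-1+\delta}$.

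The probability is over the valuations and the algorithm's coins. Adding an elementary argument for bounded $n$ gives the following.

**Corollary 3.2.** For every $\zeta>0$ there is an $\alpha>0$ such that, in the same model and for every $n$, some online algorithm produces an $\alpha$-MMS allocation with probability at least $1-\zeta$.

### 3.1 Agents with Many Disjoint Bags

If no single item is valuable, each MMS bundle can be cut into many bags. The core of the proof treats this situation.

**Theorem 3.3.** For every integer $b\ge1$ there are positive constants $C,c,J_0$ with the following property. Consider a stream of $(J,\tau)$-requests with $J\ge J_0$ and mass at most $J/C$. Some online algorithm, allocating only subsets of bags, gives every request value at least $c\tau$ with probability at least $1-J^{-b}$.

**Algorithm and Analysis Idea.** Random scores serve a stream of load $\rho$ with failure probability $O(\sqrt\rho)$ per request. This suffices when the load is tiny, but our initial load is a constant.

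Concentration shows that a request can almost always be rescued by changing about $J^{2/3}$ of the underlying random choices. These changes affect only the items in about $J^{2/3}$ bags. Thus either the request fails with exponentially small probability, or many of its bags have substantial value inside one such union. In the second case we call it *fragile*, and we shrink its bags to their intersections with the union.

If the fragile requests spread out over the bags of the stream, shrinking lowers their load by a polynomial factor. The fine agents of Example 1.1 are spread out in this way. If they crowd onto a few bags, we instead set aside the requests that depend on those bags, and these have polynomially smaller mass. One linear program makes both decisions before anybody arrives. Each round gains a polynomial factor, so a constant number of rounds is enough.

### 3.2 High-Valued Items

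Offline, an agent who likes a single item can be removed together with that item. Online, such removals alter the instance unpredictably. They may also leave so few agents that no concentration is available.

**Algorithm and Analysis Idea.** We protect the $n$ items that are most popular among early agents, and reserve a small random fraction of the others for Theorem 3.3. Agents with too few bags receive single items. If such an agent loses many items to the reserve, her tastes must be far from the popular ones. Early agents then consume many items that she does not need, which compensates for the loss.

The remaining danger is to the last few agents with popular tastes. Following an idea that [KMS25] use for universally high-valued items, we save popular items for them and serve some early agents elsewhere. We can choose these early agents from many candidates, which turns a guarantee in expectation into one with high probability.

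## 4 Agents with Many Disjoint Bags

This section proves Theorem 3.3.

### 4.1 The Score Algorithm

Consider a stream of $(1,\tau)$-requests. We call it *$r$-robust* if the following holds for every possible request $(v,\mathcal S)$ and every union $F$ of at most $r$ bags of the stream: at most a quarter of the sets $S\in\mathcal S$ have $v(S\cap F)>\tau/8$.

**Lemma 4.1.** Suppose that the stream has mass $N$ and load $\rho$, and that $\Pr[a_t\ne\bot]\le1/4$ for all $t$. Let $L\ge8$ be an integer with $8L^2\rho\le1$. Under Algorithm 1, the expected number of requests that receive value less than $\tau/8$ is at most

1. $4N/L$;
2. $2Ne^{-r^2/(32V)}$, if the stream is $r$-robust, $V\ge4LN$ and $0<r\le8V$.

**Scores.** Let $\nu_t$ be the following law. With probability $4\Pr[a_t=a]$, choose the request $a$ and a uniformly random bag $S$ of $a$. With the remaining probability, choose $\bot$.

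Given a law $\Gamma$ on vectors of positive integers indexed by $M$, a *world* $\omega$ has independent coordinates $\omega_t$. Each is drawn from $\nu_t$ and, unless it is $\bot$, is given an independent *score* $\sigma\sim\Gamma$. The world's *top score* on item $g$ is
$$P_\omega(g)=\max\{\sigma(g):\ \omega_t=(a,S,\sigma)\text{ for some }t,\ g\in S\},$$
with $\max\emptyset=0$.

We choose $\Gamma$ to be the law of $1$ plus the coordinatewise maximum of the top scores of $L(L-1)$ independent worlds. To see that such a law exists, build a random rooted tree. Every node has a potential child for each pair $(i,t)$ with $i\in[L(L-1)]$. That child gets an independent draw from $\nu_t$ and is deleted if the draw is $\bot$.

Let $\sigma(g)$ be $1$ plus the length of the longest path from the root whose nonroot nodes all have $g$ in their bags. The expected number of such paths of length $j$ is at most $(4L^2\rho)^j\le2^{-j}$, so $\sigma$ is almost surely finite. The subtrees below the children are independent copies of the tree. Hence the law of $\sigma$ is the required $\Gamma$.

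**Algorithm 1.**

1. Draw independent worlds $\omega^1,\dots,\omega^{L-1}$ and set $\theta=\max_{i<L}P_{\omega^i}$.
2. When $(v,\mathcal S)$ arrives, call a pair $(S,\sigma)$ *good* if the unallocated items $g\in S$ with $\sigma(g)>\theta(g)$ are together worth at least $\tau/8$.
3. Let $p$ be the probability of a good pair, for independent uniform $S\in\mathcal S$ and $\sigma\sim\Gamma$. If $p\ge1/4$, draw a pair conditioned on being good and allocate the corresponding items. Otherwise allocate nothing.

*Proof of Lemma 4.1.* **Domination.** Draw one more independent world $\omega^L$ and use it to simulate the allocations. Suppose that $\omega^L_t=(a,S,\sigma)$, that the current value of $p$ for $a$ is at least $1/4$, and that $(S,\sigma)$ is good. Then make the corresponding allocation with probability $1/(4p)$. In all other cases allocate nothing.

Given the past, the probability of using $(a,S,\sigma)$ is $\Pr[a_t=a]\Pr[(S,\sigma)]/p$, exactly as in Algorithm 1. So $\theta$ and the sequence of allocated sets have the correct joint law. In the simulation, every allocated item satisfies $P_{\omega^L}(g)>\theta(g)$. With $\xi=(\omega^1,\dots,\omega^L)$, the set
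$$A(S,\sigma,\xi)=\{g\in S:\ \sigma(g)>\theta(g)\ge P_{\omega^L}(g)\}$$
is therefore unallocated at all times.

Fix a possible request $a=(v,\mathcal S)$, and call $\xi$ *bad* if $\Pr_{S,\sigma}[v(A(S,\sigma,\xi))\ge\tau/8]<1/4$. Since $a_t$ is independent of the past, the probability of failure given $a_t=a$ is at most $\Pr[\xi\text{ is bad}]$. It remains to bound this probability for each $a$ and multiply by $N$.

**Symmetry.** For vectors $x_1,\dots,x_L$ and a set $B$, let
$$B_i=\{g\in B:\ x_i(g)\le\max_{j\ne i}x_j(g)\}.$$
Each item has at most one strict maximizer, so $B_i\cup B_j=B$ for $i\ne j$. By subadditivity, at most one $B_i$ is worth less than $v(B)/2$. If the vectors are i.i.d. and $B$ depends symmetrically on them, then $v(B_L)<v(B)/2$ with probability at most $1/L$.

Apply this first to $B=S$ and $x_L=\max_{i\le L}P_{\omega^i}$. The vector $\sigma-1$ is distributed as the maximum of $L-1$ independent copies of $x_L$. Thus
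$$B'=\{g\in S:\ \sigma(g)>\max_{i\le L}P_{\omega^i}(g)\}$$
is worth at least $\tau/2$, except with probability $1/L$.

Now fix $S$ and $\sigma$, and apply the observation to $B'$ with $x_i=P_{\omega^i}$. The resulting set $B'_L$ is $A(S,\sigma,\xi)$. Hence $\Pr[v(A(S,\sigma,\xi))<\tau/4]\le2/L$.

Let $\mathcal G$ be the set of possible $\xi$ with $\Pr_{S,\sigma}[v(A(S,\sigma,\xi))\ge\tau/4]\ge1/2$. Markov's inequality gives $\Pr[\xi\notin\mathcal G]\le4/L$. No member of $\mathcal G$ is bad, which proves part 1.

**Concentration.** We have $\Pr[\xi\in\mathcal G]\ge1/2$. The coordinates $\omega^i_t$ of $\xi$ are independent, and the expected number that differ from $\bot$ is $4LN\le V$. By Lemma 2.5, except with probability $2e^{-r^2/(32V)}$, some $\xi'\in\mathcal G$ differs from $\xi$ in fewer than $r/2$ coordinates.

Let $F$ be the union of the at most $r$ bags that occur in those coordinates of $\xi$ or $\xi'$. All top scores agree outside $F$, so
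$$v(A(S,\sigma,\xi))\ge v(A(S,\sigma,\xi'))-v(S\cap F).$$
By robustness, the right side is at least $\tau/8$ with probability at least $1/2-1/4$ over $(S,\sigma)$. Thus $\xi$ is not bad, which proves part 2. $\square$

### 4.2 Splitting a Stream

To *split* a stream is to send each request to one of several streams, possibly after dropping or shrinking some of its bags. The decision may use only that request and fresh coins. Each resulting sequence is therefore again a stream, with known laws.

**Lemma 4.2.** Let $\beta\in(0,1)$ and $r,\Lambda>0$. A stream of $(J,\tau)$-requests with mass $N$ and load $\rho$ can be split into the following three streams.

1. A *fragile* stream of $(\beta J,\beta\tau)$-requests, with load at most $\Lambda\rho/(\beta J)$.
2. A *crowded* stream of unchanged requests, with mass at most $2rN/\Lambda$ and load at most $\rho$.
3. A *stable* stream of $(J/2,\tau)$-requests, with load at most $2\rho$. For each of its possible requests $(v,\mathcal S)$ and each union $F$ of at most $r$ bags of this stream, at most $2\beta|\mathcal S|$ sets $S\in\mathcal S$ have $v(S\cap F)\ge\beta\tau$.

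*Proof.* Let $\mu(a)=\sum_t\Pr[a_t=a]$. Consider a possible request $a=(v,\mathcal S)$ and a family $E$ of at most $r$ bags of the stream. Call $(a,E)$ *fragile* if $v(S\cap\bigcup E)\ge\beta\tau$ for at least $\beta|\mathcal S|$ sets $S\in\mathcal S$. With one variable $y_{a,E}\ge0$ for each fragile pair, solve
$$\max\sum_{a,E}y_{a,E}\quad\text{subject to}\quad \sum_Ey_{a,E}\le\mu(a)\ \ \forall a,\qquad \sum_{(a,E):\,S\in E}y_{a,E}\le\Lambda\lambda(S)\ \ \forall S.$$
Fix an optimum, and call a bag *saturated* if its constraint is tight.

When $a$ arrives, choose each $E$ with probability $y_{a,E}/\mu(a)$. If some $E$ is chosen, send the request to the fragile stream. Its new bags are those sets $S\cap\bigcup E$ that are worth at least $\beta\tau$.

If no $E$ is chosen and more than half of the bags of $a$ are saturated, send it to the crowded stream. Otherwise drop its saturated bags and send it to the stable stream.

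The load of the fragile stream on an item $g$ is at most
$$\frac1{\beta J}\sum_{(a,E):\,g\in\bigcup E}y_{a,E}\le\frac1{\beta J}\sum_{S\ni g}\Lambda\lambda(S)\le\frac{\Lambda\rho}{\beta J}.$$

Summing the tight constraints gives $\Lambda\sum_{S\text{ saturated}}\lambda(S)\le rN$. Each unit of crowded mass contributes at least $1/2$ to $\sum_{S\text{ saturated}}\lambda(S)$. This proves part 2.

Stable requests keep at least half of their bags, which gives the load bound in part 3. If $a$ reaches the stable stream with positive probability, then its constraint is slack. Consequently, $(a,E)$ is not fragile for any family $E$ of at most $r$ unsaturated bags, since otherwise we could increase $y_{a,E}$. All bags of the stable stream are unsaturated, so part 3 follows. $\square$

### 4.3 Proof of Theorem 3.3

Set
$$\Delta=12(b+2),\quad H=2^{\Delta+3},\quad \beta=\frac1{16H},\quad C=2^{11}H,\quad c=\frac{\beta^\Delta}{8H},\quad r=J^{2/3},\quad \Lambda=J^{5/6}.$$
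Implicit constants depend only on $b$, and $J$ is sufficiently large.

**Splitting.** Send each request to one of four streams uniformly at random. Each has arrival probabilities at most $1/4$, mass at most $J/C$ and load at most $1/C$. These streams have depth $0$.

Treat a stream at depth $i$ as consisting of $(\beta^iJ,\beta^i\tau)$-requests. If $i<\Delta$, split it by Lemma 4.2. Its stable part is *final*, and its other two parts have depth $i+1$. Streams at depth $\Delta$ are also final. There are at most $H$ final streams.

Passing to the next depth multiplies either the mass or the load by at most $2\beta^{-\Delta}J^{-1/6}\le1$, and does not increase the other. So every final stream has load at most $2/C$. At depth $\Delta$ we have $N\le J$ and $N\rho=O(J^{1-\Delta/6})$, whence
$$N\sqrt\rho=O(J^{-b-1}).\tag{2}$$

**Coloring.** Color the items independently and uniformly with $H$ colors, and give each final stream its own color. Consider a final stream, and let $\tau'\ge\beta^\Delta\tau$ be its value parameter. Restrict each bag to the stream's color, and keep it only if it is still worth at least $\tau'/H$. Discard a request if it keeps less than a $1/(2H)$ fraction of its bags.

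Every request had at least $\beta^\Delta J/2$ bags. By Lemma 2.4, the expected number of discarded requests is at most $Je^{-\Omega(J)}$.

Now fix the coloring. Each load has grown by a factor of at most $2H$, so it is at most $4H/C=1/512$. Different final streams use disjoint items. We run Algorithm 1 separately on each, with value parameter $\tau'/H$.

**Stable streams.** A union $F$ of at most $r$ restricted bags lies in a union of at most $r$ original bags. Since $\tau'/(8H)\ge\beta\tau'$, part 3 of Lemma 4.2 applies. It shows that the fraction of a request's kept bags with $v(S\cap F)>\tau'/(8H)$ is at most $2\beta\cdot2H=1/4$.

The restricted stream is therefore $r$-robust. Part 2 of Lemma 4.1, with $L=8$ and $V=J$, bounds its expected number of failures by $2Je^{-J^{1/3}/32}$.

**Streams at depth $\Delta$.** Let $\rho'$ be the load after restriction. If $\rho'=0$, there are no requests. Otherwise take $L=\lfloor(8\rho')^{-1/2}\rfloor\ge8$. Part 1 of Lemma 4.1 and (2) bound the expected number of failures by $O(J^{-b-1})$.

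In total, the expected number of discarded or failed requests is at most $J^{-b}$. Every other request receives value at least $\tau'/(8H)\ge c\tau$. $\square$

## 5 Stochastic Arrivals with High-Valued Items

We now prove Theorem 3.1. We may assume that $\delta\le3/4$ and, by enlarging $C_\delta$, that $n$ is sufficiently large. Take $C$ and $c$ from Section 4.3 with $b=\lceil3/\delta\rceil$, and set
$$\eta=10^{-5},\qquad \varepsilon=\frac{\eta}{160C},\qquad K_0=\lceil n^{\delta/3}\rceil.$$
Note that $\varepsilon\le2^{-20}\eta$ and $K_0=O(n^{1/4})$. A probability is *negligible* if it is at most $\exp(-n^{\Omega(1)})$.

### 5.1 Notation for the Algorithm

An item is *high-valued* for $v$ if it is worth at least $\varepsilon$. Fix an MMS partition for each $v$. Form $T(v)$ by choosing one high-valued item from each bundle that contains one. The other $s(v)=n-|T(v)|$ bundles are *low*.

**Claim 5.1.** After a total of $y$ items are deleted from $j$ low bundles, the remainder contains at least $j/(4\varepsilon)-y/2$ disjoint sets worth at least $\varepsilon$ each.

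*Proof.* Consider one bundle that loses $y'$ items. Fill bags from its remainder, closing a bag as soon as it is worth $\varepsilon$. Each closed bag is worth less than $2\varepsilon$, and the leftover is worth less than $\varepsilon$. If $x$ bags are closed, subadditivity gives $1\le y'\varepsilon+2x\varepsilon+\varepsilon$. Hence $x\ge1/(4\varepsilon)-y'/2$. Sum over the bundles. $\square$

**Popular items.** The first $n_0=\lceil n/4\rceil$ agents are *early*. Define
$$\pi(g)=\frac1{n_0}\sum_{t\le n_0}\Pr[g\in T(v_t)],$$
and let $Z$ consist of $n$ items with the largest values of $\pi$. Put
$$u(v)=|Z\setminus T(v)|,\qquad \varphi(v)=s(v)-2\varepsilon u(v).$$
Since $|T(v)|\le|Z|$, we have $|T(v)\setminus Z|\le u(v)$. The low bundles contain at most $u(v)$ items of $Z$. By Claim 5.1, $v$ has at least $\varphi(v)/(4\varepsilon)$ disjoint bags outside $Z$, each worth at least $\varepsilon$.

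**Flexible and rigid agents.** Let $K$ be the least real number such that $K\ge K_0$ and $\sum_t\Pr[\varphi(v_t)>K]\le20K$. The instance is *tight* if $K=K_0$, and *loose* otherwise. Agents with $\varphi>K$ are *flexible*.

In a loose instance, minimality gives $\sum_t\Pr[\varphi(v_t)\ge K]\ge20K$. There we also declare agents with $\varphi=K$ flexible, using independent coins biased so that the expected number of flexible agents is exactly $20K$. All other agents are *rigid*.

In both cases $K\le n/20$, and the expected number of flexible agents is at most $20K$. Flexible agents have $\varphi\ge K$, and rigid agents satisfy
$$s(v)\le K+2\varepsilon u(v).\tag{3}$$
An agent is *near* if $u(v)\le10^4K$, and *far* otherwise.

**Items for the last agents.** In a tight instance, the last $10K$ agents are *late*. Let $U$ consist of those $g\in Z$ for which the expected number of near late agents with $g\notin T(v_t)$ is at most $2K$. These expectations sum to at most $10K\cdot10^4K$ over $Z$, so $|Z\setminus U|\le5\cdot10^4K$. Define
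$$G=\{g\in Z\setminus U:\ \pi(g)\ge n^{-1/2}\},\qquad \ell=n-|U|-|G|.$$
Let $Y$ be a uniformly random subset of $U$ of size $5K$. In a loose instance, put $Y=\emptyset$.

**Reserves.** Independently place each item outside $Z$ in $R_1$ with probability $\eta$, in $R_2$ with probability $\eta$, and in neither otherwise. An item is *open* if it is unallocated and lies outside $R_1\cup R_2\cup Y$.

### 5.2 Description of the Algorithm

Each early agent becomes a *proposer* or a *helper* by a fair coin. Every proposer, flexible or rigid, draws at most one *proposal*, choosing each item of $T(v_t)$ with probability $1/n$.

**Algorithm 2.** For agent $t$, use the first applicable step.

1. If she is flexible, serve her from $R_1$ as in Lemma 5.2.
2. If she is a proposer and her proposal is open, give it to her.
3. If the instance is tight and the rule of Lemma 5.4 serves her, give her that subset of $R_2$.
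4. If the instance is tight, she is a helper, and $T(v_t)\cap G$ has an unallocated item, give her one.
5. If $T(v_t)$ has an open item, give her one.
6. If $T(v_t)\cap Y$ has an unallocated item, give her one.

If no step applies, she receives nothing.

For tight instances, Lemma 5.4 supplies an event $\mathcal E$ of constant probability that depends only on $R_2$. The algorithm draws its reserves conditioned on $\mathcal E$. We analyze the unconditioned version, in which step 3 does nothing outside $\mathcal E$, and divide by $\Pr[\mathcal E]$ at the end.

### 5.3 Analysis of Flexible and Rigid Agents

**Lemma 5.2.** With probability $1-O(1/n)$, all flexible agents can be served online from $R_1$, each with value at least $c\eta\varepsilon$.

*Proof.* A flexible agent has at least $K/(4\varepsilon)$ bags outside $Z$. Put $J=\eta K/(8\varepsilon)=20CK$. By Lemma 2.4, except with negligible probability, at least $J$ of these bags retain value $\eta\varepsilon$ inside $R_1$.

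Given $R_1$, the flexible agents with this property form a stream of $(J,\eta\varepsilon)$-requests with mass at most $20K=J/C$. Apply Theorem 3.3, noting that $J^{-b}\le1/n$. $\square$

**Lemma 5.3.** Except with negligible probability, the following holds for all $t$. If agent $t$ is rigid and finds no open item in $T(v_t)$, then the instance is tight and she is near and late.

*Proof.* Fix $t$ and a valuation $v_t=v$ satisfying (3), and write $u=u(v)$. The expected size of $T(v)\cap(R_1\cup R_2)$ is at most $2\eta u$. By (1), its size is at most $4\eta u+K$ except with negligible probability. Then the set $T'=T(v)\setminus(R_1\cup R_2\cup Y)$ satisfies
$$|T'|\ge n-z,\qquad\text{where } z=7K+6\eta u.$$
Every agent receives at most one item outside $R_1\cup R_2$. It therefore suffices to find more than $z$ agents who receive no item of $T'$ before time $t$.

*Case 1: she is early.* There are at least $3n/4$ agents among $t,\dots,n$. This exceeds $z$, because $K\le n/20$ and $u\le n$.

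*Case 2: she is near.* Here $z<8K$. In a loose instance, (1) gives at least $10K$ flexible agents except with negligible probability, and none receives an item of $T'$. In a tight instance, if she is not late, there are more than $10K$ agents among $t,\dots,n$.

*Case 3: she is far and not early.* Let $d$ and $\bar s$ be the averages of $\mathbb E\,u(v_i)$ and $\mathbb E\,s(v_i)$ over the early agents. Then
$$\sum_{g\in Z}\pi(g)=n-d,\qquad \sum_{g\in M}\pi(g)=n-\bar s.$$
Using (3) for rigid agents and $s\le n$ for flexible ones,
$$\bar s\le K+2\varepsilon d+20Kn/n_0\le81K+d/2.$$

Let $w=\sum_{g\notin T(v)}\pi(g)$. Summing only over $Z\setminus T(v)$ gives $w\ge u-d$. The choice of $Z$ gives $\sum_{g\in T(v)}\pi(g)\le n-d$, so also $w\ge d-\bar s\ge d/2-81K$. Together these imply $3w\ge u-162K$, and hence $w\ge u/4$.

An item $g$ is proposed with probability at least $1-e^{-\pi(g)/8}\ge\pi(g)/16$. Count the distinct proposed items outside $T(v)\cup R_1\cup R_2$. This is a sum of negatively associated indicators with mean at least $(1-2\eta)u/64\ge u/100$. By (1), it is at least $u/200$ except with negligible probability. At least $u/200-5K$ of these items also lie outside $Y$.

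Each of these last items either goes to an early rigid agent as her only item, or was proposed by a flexible agent. This associates distinct early agents with distinct items, and none of these agents receives an item of $T'$. Finally, $u>10^4K$ implies $u/200-5K>z$.

A union bound over $t$ completes the proof. $\square$

Lemmas 5.2 and 5.3 prove the theorem for loose instances.

### 5.4 Analysis of Tight Instances

Here $K=O(n^{1/4})$ and $\ell=O(K)$. The number $\ell$ may be as small as $1$, so Theorem 3.3 cannot be used to serve $\ell$ agents with high probability. We exploit our freedom to choose whom to serve.

**Lemma 5.4.** There are an event $\mathcal E$, determined by $R_2$ and of probability at least $\eta/32$, and an online rule with the following properties. The rule serves $O(K)$ rigid helpers from $R_2$, each with value at least $\eta\varepsilon/8$. Given any $R_2$ in $\mathcal E$, it serves at least $\ell$ of them except with negligible probability.

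*Proof.* If $\ell=0$, the rule does nothing. Otherwise some item of $Z$ has $\pi<n^{-1/2}$. By the choice of $Z$ and $G$, so does every item outside $U\cup G$.

Put $q=128\ell/\eta$. Form $q$ consecutive blocks of $\lfloor n_0/q\rfloor$ early agents. They cover at least half of the early agents.

**An auxiliary stream.** For each $v$, define a random set $S(v)$ as follows. If $T(v)$ has an item outside $U\cup G$, let $S(v)$ consist of one such item.

Otherwise take $\ell$ MMS bundles disjoint from $U\cup G$, which exist because $|U\cup G|=n-\ell$. They are low and contain at most $\ell$ items of $Z$. Claim 5.1 gives at least $\ell/(8\varepsilon)$ disjoint bags outside $Z$, and we let $S(v)$ be a uniformly random one.

Every agent in a block draws $S=S(v_t)$ and tosses a coin with heads probability $1/4$. Her *bid* is the one-bag request $(v_t,\{S\cap R_2\})$ if she is a rigid helper, the coin shows heads, and $v_t(S\cap R_2)\ge\eta\varepsilon$. Otherwise her bid is $\bot$.

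Given $R_2$, define a stream $a_1,\dots,a_q$ in which $a_i$ is distributed as the bid of a uniformly random agent of block $i$. Its arrival probabilities are at most $1/4$. Its load is at most
$$q\left(2n^{-1/2}+8\varepsilon/\ell\right)=o(1)+1024\varepsilon/\eta\le1/512.$$

A uniformly random agent of the blocks is flexible with probability $O(K/n)$. Her set $S$ meets $Z$ with probability at most $2\ell n^{-1/2}$. Both probabilities are $o(1)$. By Lemma 2.4, the mass of the stream, averaged over $R_2$, is at least $(1-o(1))q\eta/8\ge q\eta/16$.

Let $\mathcal E$ be the event that the mass is at least $q\eta/32=4\ell$. The mass never exceeds $q$, so $\Pr[\mathcal E]\ge\eta/32$. On $\mathcal E$, part 1 of Lemma 4.1 with $L=8$ serves at least $2\ell$ requests in expectation, each with value at least $\eta\varepsilon/8$.

**Selecting the agents.** Fix $R_2$ in $\mathcal E$. Let $W_i(B)$ be the largest expected number of requests among $a_{i+1},\dots,a_q$ that an online algorithm can serve with this value when $B\subseteq R_2$ remains. Thus $W_0(R_2)\ge2\ell$ and $W_q=0$.

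Let $Q_i(B,a)$ be the corresponding optimum from step $i$ onward, given $a_i=a$. Then $0\le Q_i\le q$ and $\mathbb E\,Q_i(B,a_i)=W_{i-1}(B)$. Call $a$ *acceptable* if
$$Q_i(B,a)\ge W_{i-1}(B)-1/q.$$
If $p$ is the probability that $a_i$ is acceptable, then
$$0=\mathbb E[Q_i(B,a_i)-W_{i-1}(B)]\le pq-(1-p)/q,$$
so $p\ge1/(q^2+1)$.

In block $i$, the rule waits for the first acceptable bid and applies an optimal action to it. That action may be to allocate nothing. The rule serves nobody else in the block.

The bids in a block are independent of each other and of earlier blocks, and their average law is that of $a_i$. The probability that none is acceptable is therefore at most
$$\exp\left(-\frac{\lfloor n_0/q\rfloor}{q^2+1}\right)=\exp(-\Omega(n^{1/4})).$$
If every block has an acceptable bid, then the number of agents served so far plus the current value $W_i(B)$ falls by at most $1/q$ per block. At least $2\ell-1\ge\ell$ agents are served. At most $q=O(K)$ are served in any case. $\square$

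**Lemma 5.5.** On $\mathcal E$, except with negligible probability, at least $n-|U|$ early agents receive no item of $U$.

*Proof.* Fix $g\in G$. The number of helpers with $g\in T(v_t)$ has mean at least $\sqrt n/8$. By (1), except with negligible probability, there are at least $\sqrt n/16$ such helpers and at most $41K$ flexible agents.

Suppose that $g$ is unallocated after the early agents have left. Then each of these helpers was flexible, was served in step 3, or received another item of $G$. This accounts for only $O(K)=o(\sqrt n)$ helpers, a contradiction.

Hence $|G|$ early agents each receive a single item of $G$. Lemma 5.4 supplies $\ell$ further agents, and $|G|+\ell=n-|U|$. $\square$

*Proof of Theorem 3.1.* Only tight instances remain. Consider two more events.

- Each $g\in U$ is missing from $T(v_t)$ for fewer than $5K$ near late agents. By the definition of $U$ and (1), this fails with probability at most $n2^{-K}$.
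- Every near late agent has $Y\subseteq T(v_t)$. This fails with probability at most $10K\cdot10^4K\cdot5K/|U|=O(n^{-1+\delta})$.

Assume both events, $\mathcal E$, and the conclusions of Lemmas 5.2–5.5. Suppose that a rigid agent $t$ receives nothing. By Lemma 5.3 she is near and late, so all of $Y$ has already been allocated. Items of $Y$ are allocated only in step 6. They therefore went to $5K$ earlier rigid agents, none of whom found an open item in her own set $T(v_i)$. All of these agents are near and late.

By Lemma 5.5, at most $t-1-(n-|U|)<|U|$ items of $U$ are allocated before time $t$. Choose an unallocated $g\in U$. It lies outside $Y$ and outside the reserves, so it has been open throughout. Thus $g\notin T(v_i)$ for each of those $5K$ agents, contradicting the first event.

Every agent consequently receives value at least $\min(\varepsilon,\eta\varepsilon/8,c\eta\varepsilon)=c\eta\varepsilon$. We have shown that $\Pr[\mathcal E\text{ and failure}]=O(n^{-1+\delta})$. Dividing by $\Pr[\mathcal E]\ge\eta/32$ and undoing the normalization proves the theorem with $\alpha=c\eta\varepsilon/2$. $\square$

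*Proof of Corollary 3.2.* Theorem 3.1 covers all $n$ above some $n_1(\zeta)$. For $n\le n_1$ and $\zeta<1$, color the items uniformly with $h=\lceil2n_1^3/\zeta\rceil$ colors. Define $T(v)$ and $s(v)$ using a new threshold $\varepsilon$.

If $s(v_t)\ge1$, give agent $t$ all items of color $t$. By Claim 5.1 and Lemma 2.4, they are worth at least $\varepsilon/h$ except with probability $e^{-1/(32\varepsilon h)}$.

If $s(v_t)=0$, give her an unallocated item of $T(v_t)$ whose color exceeds $n$. Except with probability $n^2/h$, all $n$ items of $T(v_t)$ have such colors. Each earlier agent then took at most one of them, so one remains.

For sufficiently small $\varepsilon$, depending only on $\zeta$, the total failure probability is at most $\zeta$. $\square$

### 5.5 Limits on the Failure Probability

The failure probability in [KMS25] is exponentially small in a power of $n$. This cannot be achieved for general independent priors.

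**Claim 5.6.** For every $\alpha\in(0,1]$ and $n\ge3$, there are independent priors over binary additive valuations under which every online algorithm fails to produce an $\alpha$-MMS allocation with probability at least $\alpha^2/(7n^4)$.

*Proof.* Take $m=\lceil4/\alpha\rceil n$ items and fix a set $S$ of $n$ of them. Agent $1$ values every item, so she needs at least four. Agents $2,\dots,n-1$ value exactly the items of $S$. Agent $n$ values those of $(S\setminus P)\cup Q$, where $P\subseteq S$ and $Q\subseteq M\setminus S$ are independent, uniformly random pairs.

Suppose that the first $n-1$ agents are satisfied. Then at most two items of $S$ remain, and agent $1$ holds at least two items outside $S$. With probability at least $1/\big(\binom n2\binom m2\big)\ge\alpha^2/(7n^4)$, the pair $P$ contains the remaining items of $S$ and agent $1$ holds $Q$. Agent $n$ then receives value zero, although her share is $1$. $\square$

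## 6 Discussion

Independent known priors allow a constant ex-post MMS guarantee throughout the complement-free hierarchy. Our constant comes from a recursion that we have not optimized. The linear program of Lemma 4.2 has exponential size, and we use exact MMS partitions and an exact dynamic program. A reasonable constant and an efficient algorithm with demand queries both remain open, as does the gap between the failure probabilities in Theorem 3.1 and Claim 5.6.

Our algorithm also needs the priors themselves. For expected welfare, one sample from each prior is enough [CD26]. Does one sample suffice for constant ex-post MMS with subadditive agents, and can the guarantee be obtained for i.i.d. arrivals from an unknown distribution?
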